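# Superpolynomial Lower Bounds for Guessing and Recursion in Abstract Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Iteration (PI) solves a Markov Decision Problem (MDP) by moving through a sequence of improving policies. Kalyanakrishnan, Misra, and Gopalan (2016) tightened its worst-case bounds using three devices: a *total order* on policies, the *guessing* of many policies at once, and *recursion* on sub-problems in which some states are frozen. We ask whether these devices, freely combined and repeated, can yield a polynomial number of iterations. We work in the standard abstraction of $n$-state, 2-action MDPs, in which the values of policies form a *completely unimodal* function.

We show that the answer in this abstraction is negative for every randomised algorithm. Fix $\varepsilon \in (0,1)$. Our first result is that $n^{\Omega(\log n)}$ rounds are necessary even if each round reveals the values of $\exp(n^{1-\varepsilon})$ policies of the algorithm's choice. Our second result is that $n^{\Omega(\log n/\log\log n)}$ rounds remain necessary if each of these queries returns the exact solution of a sub-problem with at least $\varepsilon n$ frozen states. The best previous lower bound, $n^{\Omega(\log n)}$, counts single queries that reveal only which states are improvable. Our hard instances obey the policy improvement theorem, but we do not claim that they arise from $n$-state MDPs.

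## 1 Introduction

An MDP describes an agent that picks an action in each state it visits, collects a reward, and moves to a random next state. We consider MDPs with a set $S$ of $n$ states and two actions, so that the set of policies is $\Pi = \{0,1\}^S$. A policy $\pi$ has an expected discounted reward $V^\pi(s)$ from each state $s$. The planning problem is to find a policy that maximises all these values.

PI (Howard 1960) rests on two facts. Switching actions on any non-empty set of *improvable* states gives a dominating policy, and a policy with no improvable state is optimal. Both facts continue to hold when the actions at some states are frozen. Many of the known bounds that depend only on the numbers of states and actions are derived from these facts alone.

Kalyanakrishnan, Misra, and Gopalan (2016) added a way to compare *arbitrary* policies, namely by

$$V(\pi) \stackrel{\text{def}}{=} \sum_{s \in S} V^\pi(s). \tag{1}$$

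Their Guess-and-Max procedure evaluates about $2^{n/2}$ random policies and starts PI from the best of them, after which $O(2^{n/2})$ iterations remain in expectation. Their second algorithm, Randomised Simple PI, is analysed as a recursion that freezes a state and solves the remaining problem exactly.

If one round of guessing takes the square root of the bound, it is natural to hope for much more from guessing in *every* round, with guesses informed by all that has been seen. It is equally natural to hope for a recursion that reduces $n$ states to, say, $0.99n$ states through polynomially many calls, since this would give a quasi-polynomial algorithm. We show that neither hope can be realised from the two facts above and the total order. We prove two results for randomised algorithms that maximise a completely unimodal function (Definition 1), with $\varepsilon \in (0,1)$ an arbitrary constant.

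1. Our first result concerns **guessing**. With up to $\exp(n^{1-\varepsilon})$ value queries per round, $n^{\Omega(\log n)}$ rounds are necessary (Theorem 11).
2. Our second result concerns **recursion**. With up to $\exp(n^{1-\varepsilon})$ sub-problems solved exactly per round, each having at most $(1-\varepsilon)n$ free states, $n^{\Omega(\log n/\log\log n)}$ rounds are necessary (Theorem 12).

The first result cannot be obtained by dividing a lower bound on queries by the size of a round. Indeed, $\exp(O(\sqrt n))$ queries suffice in expectation if they are made one after another (Gärtner 2002), and for $\varepsilon < 1/2$ a single round is allowed far more. The problem is therefore inherently sequential. Also, the allowance $\exp(n^{1-\varepsilon})$ cannot be raised to $\exp(n)$, since one round could then cover all of $\Pi$.

In Section 2, we set up the model and review earlier work. In Section 3, we construct a random total order and prove that it is completely unimodal. In Section 4, we show that this order can only be learned one piece per round, and derive both results. We conclude in Section 5.

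## 2 Abstract Policy Iteration and its Complexity

### 2.1 Completely Unimodal Functions

A *face* of $\Pi$ is obtained by *freezing* the actions at some states and leaving the other states *free*. A *square* is a face with two free states. Two policies are *neighbours* if they differ in exactly one state. A *local maximum* of a face is a policy in it that has no better neighbour in it.

**Definition 1** (Complete unimodality)**.** *An injective function $V : \Pi \to \mathbb{R}$ is completely unimodal if every face has exactly one local maximum. A set $K \subseteq \Pi$ is saddle-free if no square meets $K$ in exactly two opposite corners.*

For an MDP, the function (1) is completely unimodal whenever it is injective. A single switch raises $V$ exactly when the switched state is improvable, and every face is the policy set of a smaller MDP. The following criterion is classical (Hammer et al. 1988; Williamson Hoke 1988).

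**Lemma 2.** *Let $V$ be injective. If $\{\pi : V(\pi) \leqslant x\}$ is saddle-free for every $x$, then $V$ is completely unimodal.*

*Proof.* If a square had two local maxima, they would be opposite, and both would exceed the other two corners. Some set $\{V \leqslant x\}$ would then meet the square in just those other corners. Hence each square has one local maximum.

Fix a face $F$. We show by downward induction on $V(\pi)$ that all maximal improving paths from $\pi$ within $F$ end at the same policy. Two different first steps span a square. The local maximum of this square can be reached after either step, so by induction the two endpoints coincide. It follows that neighbours share their endpoint. Since $F$ is connected, it has one local maximum. □

In a square, having two local maxima is equivalent to having two local minima. Hence $-V$ is completely unimodal whenever $V$ is. Now a policy is a local minimum of the face obtained by freeing its improvable states, so it is the worst policy in that face. This is the policy improvement theorem.

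### 2.2 Rounds and Queries

**Definition 3** ($(W,b)$-algorithm)**.** *A query is a face $F$. Its answer $\mathcal{O}(F)$ is the best policy in $F$ together with its value. A $(W,b)$-algorithm proceeds in rounds. In each round it makes at most $W$ queries, each with at most $b$ free states, chosen using its random coins and the answers from earlier rounds. It finally outputs a policy, and succeeds if this policy maximises $V$.*

We place no limit on computation. With $b = 0$, a query simply asks for the value of a policy, and $n+1$ such queries reveal its improvable states. Guess-and-Max takes one round. So does an iteration of any PI variant that decides from the improvable states and the values $V(\cdot)$.

### 2.3 Known Bounds

For two actions, the upper bounds of Mansour and Singh (1999), of Kalyanakrishnan, Misra, and Gopalan (2016), and for Batch-Switching PI (Kalyanakrishnan, Mall, and Goyal 2016) all hold in this model. The idea of guessing before a local search goes back to Aldous (1983). Randomised recursion gives $\exp(O(\sqrt n))$ expected queries (Gärtner 2002); see Hansen and Zwick (2026) for a recent improved algorithm. Exponential or stretched-exponential lower bounds are known for particular switching rules, both in the abstraction (Matoušek and Szabó 2006) and on MDPs (Fearnley 2010; Zhong and Ye 2026).

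Lower bounds against *all* algorithms have been studied under a weaker oracle. Directing each edge of $\Pi$ towards its better end gives an *acyclic unique sink orientation* (Szabó and Welzl 2001), and a query reveals the directions of the edges at one policy. Schurr and Szabó (2004) proved that deterministic algorithms need $\Omega(n^2/\log n)$ such queries. This bound was recently extended to randomised algorithms (arXiv:2612.31706).

The closest work to ours (arXiv:2612.37748) raises the randomised bound to $\exp(\Omega(\log^2 n))$. Its oracle does not supply values, so it does not cover Guess-and-Max. Values let an algorithm compare distant policies, and thus can expose structure that edge directions conceal. Our first result attains the same rate, up to the constant in the exponent, while granting values and counting rounds of nearly exponential size. We know of no earlier superpolynomial bound against all algorithms with values, with such rounds, or with exact solutions of sub-problems.

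Three of our ingredients have precedents. Placing a fresh instance inside a face is due to Schurr and Szabó (2004). Our count of "misses" below plays the part that the number of outgoing edges plays in arXiv:2612.37748. Revealing one hidden object per round is a method from parallel convex optimisation (Nemirovski 1994).

## 3 A Nested Total Order

By Lemma 2, our task is to list the policies from worst to best so that every initial segment is saddle-free. We begin with two ways of keeping a set saddle-free.

For $z \in \Pi$, let $\mathrm{match}_z(\pi) \in \{0,1\}^n$ have a 1 at exactly those states where $\pi$ and $z$ agree. A subset $K$ of a face $F$ is *$z$-closed in $F$* if switching a free state $s$ from $z(s)$ to the other action never leads out of $K$.

**Lemma 4.** *Let $F$ be a face.*

1. *Let $K \subseteq K'$ both be $z$-closed in $F$. Start from $K$, and add the policies of $K' \setminus K$ in increasing lexicographic order of $\mathrm{match}_z$. Then $K$ and all the sets obtained are saddle-free.*
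2. *Let a free state $s$ split $F$ into faces $F_0$ and $F_1$, and let $K \subseteq F$. If $K \cap F_0$ and $K \cap F_1$ are saddle-free, and switching $s$ maps $K \cap F_1$ into $K$, then $K$ is saddle-free.*

*Proof.* A square with two opposite corners in $F$ lies in $F$, so only squares within $F$ matter.

(1) Switching away from $z$ lowers $\mathrm{match}_z$, so all the sets obtained are $z$-closed. Given two opposite corners of a square, one of them agrees with $z$ at a free state of the square. Switching that state yields a third corner of the set.

(2) A square in which $s$ is frozen lies in $F_0$ or $F_1$. In any other square, one of two opposite corners lies in $F_1$, and switching $s$ yields a third corner of $K$. □

### 3.1 The Construction

Fix integers $r, d \geqslant 1$ and $m \geqslant 4r$, and positive thresholds $\theta_1 \leqslant \dots \leqslant \theta_d$. A *node* is a word $u$ over $\{1,\dots,r\}$ of length $|u| \leqslant d$. The nodes form a tree, whose root is the empty word and in which $p$ has children $p1, \dots, pr$. The *data* of node $u$ consist of

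- a reference policy $z_u \in \Pi$, and
- a labelling $g_u : S \to \{1,\dots,m\}$.

All the entries $z_u(s)$ and $g_u(s)$ are independent and uniform. Given a policy $\pi$, we call $s$ a *$u$-miss* if $\pi(s) \neq z_u(s)$.

Informally, a node $u$ inspects a policy in batches of states. If it finds many misses in enough batches, it *catches* the policy. Caught policies are ranked low, and their order among themselves is left to the children of $u$. Otherwise, $u$ *releases* the policy to its next sibling, which works on the states not yet inspected.

The children of $u$ have their own references, which conflict with $z_u$. We reconcile them by means of *claims*. A claim is a triple $(v, q_v, X_v)$, consisting of a node, an integer, and a set of states. It *holds* for $\pi$ if, for every $a \in \{1,\dots,q_v\}$, at least $\theta_{|v|}$ states $s \in X_v$ are $v$-misses with $g_v(s) = a$.

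The procedure below writes a word over $\{0,1,2\}$.

```
Procedure Key(π)
p ← root; i ← 1; q ← r; I ← S; no claim is open.
While |p| < d and i ≤ r:
    u ← pi.
    For a = 1, ..., m:  B_a ← {s ∈ I : g_u(s) = a}.
    Call B_a heavy if it contains at least θ_|u| u-misses.
    If B_1, ..., B_q are all heavy then a ← m
    Else a ← least index such that B_a is not heavy.
    y ← empty word.
    For s in B_1, ..., B_a (batch by batch, by index within a batch):
        // u processes s
        For each open claim (v, q_v, X_v) with z_v(s) ≠ z_u(s):
            Delete s from X_v.
        If some open claim does not hold for π then
            Write 1, y, 2, match_{z_p}(π). Halt.
        Append to y the symbol 1 if π(s) = z_u(s), and 0 otherwise.
    If a = m then        // u catches π
        Write 0. Open the claim (u, q, I).
        p ← u; i ← 1; q ← r.
    Else                 // u releases π
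        Write 1, y.
        I ← I \ (B_1 ∪ ... ∪ B_a); q ← q − (a − 1); i ← i + 1.
Write 2, match_{z_p}(π).
```

Note that $1 \leqslant q \leqslant r < m$ throughout. If Key$(\pi)$ writes $\kappa_1\kappa_2\dots\kappa_l$, we define

$$V(\pi) \stackrel{\text{def}}{=} \sum_{j=1}^{l} \kappa_j 3^{-j}. \tag{2}$$

If two words differ at some position, their values are ordered as their symbols are at the first such position.

### 3.2 Validity

For sets $K \subseteq K'$, we say that words assigned to policies *lead from $K$ to $K'$* if two conditions are met. First, any two policies in $K' \setminus K$ have words that differ at some position. Second, $K$ is saddle-free and remains so as these policies are added in increasing order of their words.

A *configuration* consists of values of $p$, $i$ and $q$, a face $F$ whose set of free states is $I$, and a list of open claims such that

$$z_v(s) = z_p(s) \quad \text{for every open claim } (v,q_v,X_v) \text{ and every } s \in X_v \cap I. \tag{3}$$

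The *domain* of the configuration is the set of policies in $F$ for which all the claims hold. Additional misses cannot make a claim fail, so by (3) the domain is $z_p$-closed in $F$.

**Lemma 5.** *Start Key at the head of its while loop, in any configuration. The words written from then on lead from $\varnothing$ to the domain $E$ of that configuration.*

*Proof.* We use lexicographic induction on $(d - |p|,\, r+1-i)$. If the loop condition fails, the words are $2, \mathrm{match}_{z_p}(\pi)$, and Lemma 4(1) applies. Otherwise let $u = pi$, and let $D \subseteq E$ be the set of policies caught by $u$.

*Caught policies.* Before a catch, $u$ processes all of $I$. The sets $X_v$ that result do not depend on the policy. Since these sets only shrink, a policy passes all the checks exactly when it passes the last one. Thus $D$ is the domain of the configuration that follows a catch. This configuration has the same face $F$, and it satisfies (3) with $u$ in place of $p$. Hence $D$ is $z_u$-closed in $F$, and by induction the words lead from $\varnothing$ to $D$. These words begin with 0, while those of $E \setminus D$ begin with 1.

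*Other policies.* If we disregard the checks, the processing by $u$ is a decision tree on $F$: the actions read so far determine whether to stop, and which state to read next. Identify each vertex of this tree with the face $N$ of policies that reach it. Let $E_N$ be the set of policies in $N$ for which the open claims hold after the states on the path to $N$ have been processed. Then $D \cap N \subseteq E_N$, and $E_N$ is $z_p$-closed in $N$. The words of $E_N \setminus D$ share the prefix $1, y_N$, where $y_N$ records the path to $N$.

We show, from the leaves upwards, that the words lead from $D \cap N$ to $E_N$. The case $N = F$ will complete the proof.

If $N$ is a leaf with $a = m$, then $E_N = D \cap N$ has at most one element, and there is nothing to add. If $N$ is any other leaf, then $D \cap N = \varnothing$. In this case $E_N$ is the domain of the configuration that follows a release, which again satisfies (3). The outer induction hypothesis applies.

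Now let $N$ be an internal vertex that reads state $s$. Let $N_0$ and $N_1$ be its children, with $s$ a $u$-miss in $N_0$, and put $E' = E_{N_0} \cup E_{N_1}$. The symbol that follows $1, y_N$ is 0 on $E_{N_0} \setminus D$, is 1 on $E_{N_1} \setminus D$, and is 2 on $E_N \setminus E'$. So the policies are added in three stages.

1. The part in $N_0$ grows from $D \cap N_0$ to $E_{N_0}$, while the part in $N_1$ is $D \cap N_1$. Both parts are saddle-free by induction. Since $D$ is $z_u$-closed, switching $s$ maps $D \cap N_1$ into $D \cap N_0$. Lemma 4(2) applies.
2. The part in $N_1$ grows to $E_{N_1}$, while the part in $N_0$ is $E_{N_0}$. Every claim that retains $s$ after it is processed has $z_v(s) = z_u(s)$. Hence switching $s$ maps $E_{N_1}$ into $E_{N_0}$, and Lemma 4(2) applies again.
3. The set grows from $E'$ to $E_N$, in the order of $\mathrm{match}_{z_p}$. By (3), both sets are $z_p$-closed in $N$. Lemma 4(1) applies. □

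The initial configuration has domain $\Pi$. Combining lemmas 2 and 5, we obtain the following.

**Theorem 6** (Validity)**.** *For every choice of the data, the function $V$ in (2) is completely unimodal.*

## 4 Lower Bounds

Fix $b \geqslant 0$ such that

$$\rho \stackrel{\text{def}}{=} n\left(1 - \frac{2r}{m}\right)^{d} - b > 0, \qquad \text{and set} \qquad \theta_j \stackrel{\text{def}}{=} \frac{\rho}{8m}\left(\frac{r}{4m}\right)^{d-j}.$$

Let $\ell_1, \dots, \ell_L$ be the $L = r^d$ nodes of length $d$, in lexicographic order. A node lies *to the left of* $\ell_t$ if the two words differ at some position, and the node has the smaller letter at the first such position. Let $\mathcal{N}_t$ consist of $\ell_t$ and all nodes to its left, and let $\mathcal{N}_0 = \varnothing$. Observe that $\mathcal{N}_{t-1} \subseteq \mathcal{N}_t \setminus \{\ell_t\}$. Our plan is to show that the answers in round $t$ can almost always be computed from the data of $\mathcal{N}_t$ alone.

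To this end, define Key$_t$ by making two changes to Key.

1. If $u$ is a proper prefix of $\ell_t$, then no state is processed and no claim is opened. The procedure merely writes 0 and sets $p \leftarrow u$, $i \leftarrow 1$, $q \leftarrow r$.
2. If $\ell_t$ releases $\pi$, the procedure halts and declares $\pi$ *undecided*.

Until a node of $\mathcal{N}_t$ catches $\pi$, no claim is open, and the run moves towards $\ell_t$. After such a catch, the run uses only the data of the catching node and its descendants, all of which lie in $\mathcal{N}_t$. In this case we call $\pi$ *decided*, and write $V_t(\pi)$ for the value (2) of its word. Thus Key$_t$ depends only on the data of $\mathcal{N}_t$.

Our first lemma says that a face chosen without knowledge of $\ell_t$ is unlikely to contain any policy that gets past $\ell_t$.

**Lemma 7.** *Let $F$ be a face with at most $b$ free states, chosen as a function of the data of $\mathcal{N}_{t-1}$ and of independent coins. The probability that Key$_t$ leaves some policy in $F$ undecided is at most*

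$$r^{rd}\left(e^{-\rho^2/(2n)} + r e^{-\theta_1/4}\right).$$

*Proof.* A run that reaches $\ell_t$ has been released by every earlier sibling $u$ of every non-empty prefix of $\ell_t$. Let $a_u \leqslant r$ be the number of batches removed by $u$. On reaching $\ell_t$, we have

$$I = \{s \in S : g_u(s) > a_u \text{ for all these } u\}. \tag{4}$$

Since $q$ stays positive, the numbers $a_u - 1$ sum to less than $r$ within each group of siblings. Hence the numbers $a_u$ sum to at most $2r$ within each group.

There are at most $r^{rd}$ vectors $(a_u)$ of this kind. For each one, the set (4) contains each state independently with probability at least $(1-2r/m)^d$. By Hoeffding's inequality, it has fewer than $b + \rho/2$ elements with probability at most $e^{-\rho^2/(2n)}$.

Now condition on the coins and on the data of $\mathcal{N}_t \setminus \{\ell_t\}$. This fixes $F$ and all the sets (4). Suppose that each of these sets has at least $b + \rho/2$ elements. Then each contains at least $\rho/2$ states frozen in $F$. For a given $a \leqslant r$, each such state is independently an $\ell_t$-miss with label $a$ with probability $1/(2m)$. The expected number of these misses is at least $\rho/(4m) = 2\theta_d$. By the Chernoff bound, there are fewer than $\theta_d$ with probability at most $e^{-\theta_d/4} \leqslant e^{-\theta_1/4}$.

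If this happens for no vector and no $a$, then $\ell_t$ catches every policy in $F$ that reaches it. A union bound completes the proof. □

The next lemma is the heart of the argument. A policy can only be caught after exhibiting many misses, and these misses suffice to satisfy every ancestor whose data are still unknown.

**Lemma 8.** *Fix the data of $\mathcal{N}_t$ and a policy $\pi$ decided by Key$_t$. With probability at least $1 - dr e^{-\theta_1/4}$ over the remaining data, we have $V(\pi) = V_t(\pi)$, and $\pi$ does not maximise $V$.*

*Proof.* Let $h$ be the first node of $\mathcal{N}_t$ that catches $\pi$ in Key$_t$. Let $j = |h|$, and let $v_1, \dots, v_{j-1}$ be the non-empty proper prefixes of $h$, with $|v_c| = c$. These are proper prefixes of $\ell_t$, so their data have not been fixed. We extract two sets of states from the run of Key$_t$.

- Let $Y_1$ consist of the $u$-misses in the heavy batches removed by the earlier siblings $u$ of $h$. If $h$ opens its claim with integer $q_h$, there are $r - q_h$ such batches. Hence $|Y_1| \geqslant (r - q_h)\theta_j$.
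- Take $X_h$ as it stands at the end of the run. If the run ends with a failed check, take it instead as it stood just before the last state was processed. Let $Y_2$ be the set of $h$-misses in it. The claim of $h$ holds at that moment, so $|Y_2| \geqslant q_h\theta_j$.

These sets are disjoint, so $Y = Y_1 \cup Y_2$ has at least $r\theta_j$ elements. Every state of $Y$ is still in $I$ when $v_1, \dots, v_{j-1}$ are visited. Moreover, leaving aside a final step with a failed check,

$$\text{whenever a node } u \text{ processes } s \in Y \text{ in this run, } s \text{ is a } u\text{-miss}. \tag{5}$$

Indeed, a state of $Y_1$ is processed only by the node that removes it. A state of $Y_2$ is processed only by $h$ and its descendants, and it would have been deleted from $X_h$ had one of their references disagreed with $z_h$ there.

Call $s \in Y$ a *$c$-witness* if it is a miss for each of $v_c, \dots, v_{j-1}$. For $c < j$ and $a \leqslant r$, the number of $c$-witnesses with $g_{v_c}(s) = a$ is binomial, with mean at least

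$$r\theta_j \cdot \frac{2^{-(j-c)}}{m} \;\geqslant\; 2\theta_j\left(\frac{r}{4m}\right)^{j-c} = 2\theta_c.$$

By the Chernoff and union bounds, all these numbers reach their thresholds $\theta_c$, except with probability at most $dr e^{-\theta_1/4}$. Assume that they do.

We compare the runs of Key and Key$_t$ step by step. When Key reaches $v_c$, the $c$-witnesses make its first $r$ batches heavy. Once the claim of $v_c$ is open, no $c$-witness is deleted from it. For processing by $v_{c+1}, \dots, v_{j-1}$, this follows from the definition of a witness, and for other nodes it follows from (5). Hence each $v_c$ catches $\pi$, and the additional claims continue to hold.

The only possible exception is a final step at which Key$_t$ halts on a failed claim. The claims of nodes in $\mathcal{N}_t$ evolve identically in the two runs, so Key halts at that step too. Thus the runs write the same word.

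Finally, under our assumption, $\pi$ is caught in Key by a node $u$ of length 1. Change $\pi$ to agree with $z_u$ on the set $I$ in force at that time. The earlier releases are unaffected. The batch $B_1$ of $u$ is no longer heavy, so the next symbol is 1 instead of 0. The new policy therefore has a larger value. □

The answer to a query depends on exponentially many policies, far too many for a union bound over Lemma 8. Complete unimodality reduces this number to $n+1$.

If Key$_t$ decides every policy in $F$, let $\mathcal{O}_t(F)$ be the lexicographically first maximiser of $V_t$ on $F$, together with its $V_t$-value. Otherwise let $\mathcal{O}_t(F)$ be a failure symbol. Define

$$\eta \stackrel{\text{def}}{=} r^{rd}\left(e^{-\rho^2/(2n)} + r e^{-\theta_1/4}\right) + (n+1)\,dr\,e^{-\theta_1/4}.$$

**Lemma 9.** *Let $F$ be as in Lemma 7. With probability at least $1 - \eta$, we have $\mathcal{O}_t(F) = \mathcal{O}(F)$, and $F$ does not contain the maximiser of $V$.*

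*Proof.* By Lemma 7, we may suppose that all of $F$ is decided. Condition on the coins and on the data of $\mathcal{N}_t$. This fixes the policy $\pi^\circ$ returned by $\mathcal{O}_t(F)$.

Apply Lemma 8 to $\pi^\circ$ and to its at most $n$ neighbours in $F$. If its conclusion holds for all of them, then $\pi^\circ$ is a local maximum of $V$ in $F$. By Theorem 6, it is the best policy in $F$. Its value is reported correctly, and it is not the best policy in $\Pi$. □

**Lemma 10.** *On the random function $V$, a $(W,b)$-algorithm with fewer than $L$ rounds succeeds with probability at most $LW\eta$.*

*Proof.* Treat the output as one more query, made in the round after the last. Simulate the algorithm by answering round $t$ with $\mathcal{O}_t$, and stop the simulation on a failure symbol or an illegal query. In the simulation, the queries of round $t$ are functions of the coins and the data of $\mathcal{N}_{t-1}$. Hence Lemma 9 applies to each of the at most $LW$ queries.

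If its conclusion holds for all of them, then by induction on the rounds the simulation coincides with the real execution, and the output is not optimal. □

It remains to choose the parameters. Here is our first main result.

**Theorem 11** (Guessing bound)**.** *Fix $\varepsilon \in (0,1)$. For all sufficiently large $n$, there is a distribution on completely unimodal functions on $\{0,1\}^n$ with the following property. Every randomised algorithm that asks for at most $\exp(n^{1-\varepsilon})$ values per round, and uses fewer than*

$$L = n^{(\varepsilon^2/80 - o(1))\log_2 n}$$

*rounds, finds the maximiser with probability at most $\exp(-\Omega(n^{1-\varepsilon/2}))$.*

*Proof.* Take $b = 0$, $r = \lfloor n^{\varepsilon/4} \rfloor$, $m = 4r$ and $d = \lfloor (\varepsilon/20)\log_2 n \rfloor$. Then $L = r^d$ is as stated, and $\rho = n2^{-d}$. We get

$$\theta_1 = \frac{n \cdot 32^{-d}}{2r} \geqslant \frac{n^{1-\varepsilon/2}}{2} \qquad \text{and} \qquad \frac{\rho^2}{2n} = \frac{n \cdot 4^{-d}}{2} \geqslant \theta_1.$$

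The logarithms of $L$, $W$ and $r^{rd}$ are all $o(n^{1-\varepsilon/2})$. The result follows from Lemma 10. □

To tolerate large sub-problems, we make the batches smaller, so that releases cannot use up all the frozen states of a query. This gives our second main result.

**Theorem 12** (Recursion bound)**.** *Fix $\varepsilon \in (0,1)$. For all sufficiently large $n$, there is a distribution on completely unimodal functions on $\{0,1\}^n$ with the following property. Consider a randomised algorithm that, in each round, obtains the best policy and its value in each of at most $\exp(n^{1-\varepsilon})$ faces, each with at most $(1-\varepsilon)n$ free states. If it uses fewer than*

$$L = n^{(\varepsilon^2/16 - o(1))\ln n/\ln\ln n}$$

*rounds, it finds the maximiser with probability at most $\exp(-\Omega(n^{1-\varepsilon/2}))$.*

*Proof.* Take $b = (1-\varepsilon)n$, $r = \lfloor n^{\varepsilon/4} \rfloor$ and $d = \lfloor \varepsilon \ln n/(4\ln\ln n) \rfloor$. Let $\lambda = \lceil 2d/\varepsilon \rceil$ and $m = 2r\lambda$. Then $L = r^d$ is as stated, and

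$$\rho \geqslant n(1 - d/\lambda) - b \geqslant \varepsilon n/2.$$

For large $n$ we have $8\lambda \leqslant \ln n$, and so $(8\lambda)^d \leqslant n^{\varepsilon/4}$. Therefore

$$\theta_1 = \frac{\rho\,(8\lambda)^{-d}}{2r} \geqslant \frac{\varepsilon n^{1-\varepsilon/2}}{4} \qquad \text{and} \qquad \frac{\rho^2}{2n} \geqslant \frac{\varepsilon^2 n}{8}.$$

We conclude by Lemma 10, as before. □

In particular, an algorithm that always succeeds needs $(1-o(1))L$ rounds in expectation on these distributions.

A second remark concerns the source of the difficulty. Key writes $O(n)$ symbols, and the data of each node take $O(n \log n)$ bits. So the bounds owe nothing to high numerical precision, and each node is individually simple. What delays the algorithm is that the nodes of length $d$ have to be discovered one after another.

## 5 Conclusion

We have studied how far a total order, mass guessing and recursion can take PI when the analysis relies only on complete unimodality. In this abstraction, $n^{\Omega(\log n)}$ rounds are needed even with $\exp(n^{1-\varepsilon})$ guesses per round. The number of rounds remains superpolynomial when each guess is replaced by the exact solution of a sub-problem with at most $(1-\varepsilon)n$ free states. A polynomial bound for any such scheme on MDPs must therefore draw on further structure, such as the linearity of Bellman's Equations.

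For algorithms that make one query at a time, our bound has the same order as the one known for edge directions. The gap between this quasi-polynomial bound and the subexponential upper bounds remains open.
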